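\documentclass[a4paper,12pt]{article}

\usepackage{amssymb,amsmath,amsthm}
\usepackage[round]{natbib}
\usepackage[utf8]{inputenc}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\title{Young's axiomatization of the Shapley value on $M$-closed classes -- a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of Pint\'er's theorem that Pareto optimality, equal treatment and marginality characterize the Shapley value on every $M$-closed class of $TU$ games with a fixed finite player set. The proof compares one overpaid player with one underpaid player. The same comparison gives Young's theorem without unanimity games or $M$-closedness, and it replaces Pint\'er's case-by-case constructions for subclasses by a single argument.
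\end{abstract}

\section{Introduction}

This paper is about the axiomatization of the Shapley value \citep{Shapley1953} due to \citet{Young1985}. On the class of all transferable utility ($TU$) games with a given finite player set, the Shapley value is the only solution that satisfies Pareto optimality ($PO$), the Equal Treatment Property ($ETP$) and Marginality ($M$). On a smaller class the axioms compare fewer games, so uniqueness needs a separate proof.

\citet{Young1985} expands a game in unanimity games and argues by induction on the number of terms. He also adapts this argument to superadditive games. \citet{Moulin1988} has a different proof for three players. \citet{Neyman1989} works in the additive group generated by the subgames of one game. His induction subtracts subgames, and it runs on the number of coalitions that have a subcoalition of non-zero worth; see also \citet{MSZ2013}.

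\citet{Pinter2008}\footnote{Our statement numbers and comparisons refer to the arXiv version.} introduces $M$-closed classes, and his main theorem says that the axiomatization is valid on each of them. For an ordering of the players he builds a chain of games that ends in a symmetric game. He determines the solution there and then recovers it backwards along the chain. Each backward step also draws on the chains of other orderings. To deduce Young's theorem he constructs partially symmetrized games. To treat eleven subclasses he adjusts this construction case by case, with explicit estimates in the convex case.

Our aim is to simplify these proofs. The starting point is that a Pareto optimal solution which differs from the Shapley value overpays one player and underpays another. By equal treatment the two are not equivalent, and by marginality the error of either one can be carried to another game. One application of $M$-closedness to an extremal counterexample then proves Pint\'er's theorem. As in his proof, progress is measured by the size of a set of equivalent players. However, the orderings, the chains, the terminal case and the backward pass disappear, and we never have to solve for a payoff.

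The applications shrink further, because the symmetrized games are not needed at all. Young's theorem follows by counting veto players. One more count, based on an idea of Young's, handles the subclasses, including five that are not $M$-closed in general. The three theorems below are known, and our contribution lies in the proofs. These use no result of the cited works.

Section \ref{prelim} fixes the notation, and Section \ref{main} contains the proofs.

\section{Preliminaries}\label{prelim}

Fix a non-empty finite set $N$ of players. A \textit{game} is a function $v : 2^N \to \mathbb{R}$ with $v(\emptyset) = 0$, and $\mathcal{G}^N$ is the set of all games. The \textit{marginal contribution function} of player $i$ is given by $v_i'(S) = v(S \cup \{i\}) - v(S)$, $S \subseteq N$.

Players $i$ and $j$ are \textit{equivalent} in $v$, written $i \sim^v j$, if $v(S \cup \{i\}) = v(S \cup \{j\})$ for all $S \subseteq N \setminus \{i,j\}$. An \textit{equivalence set} in $v$ is a set of pairwise equivalent players. Every singleton is one.

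The following types of games are needed only for Theorem \ref{classes}. A game $v$ is
\begin{itemize}
\item \textit{convex}, if $v(R) + v(S) \leq v(R \cup S) + v(R \cap S)$ whenever neither of $R,S$ contains the other,
\item \textit{superadditive}, if $v(R) + v(S) \leq v(R \cup S)$ whenever $R,S$ are disjoint and non-empty,
\item \textit{weakly superadditive}, if the preceding condition holds for $|R| = 1$,
\item \textit{monotone}, if $v(R) \leq v(S)$ whenever $R \subsetneq S$,
\item \textit{essential}, if $\sum_{i \in N} v(\{i\}) < v(N)$,
\item \textit{additive}, if $\sum_{i \in S} v(\{i\}) = v(S)$ for all $S$.
\end{itemize}
The first four notions have \textit{strict} versions, in which $<$ replaces $\leq$. A game $v$ is (strictly) \textit{concave}, \textit{subadditive} or \textit{weakly subadditive} if $-v$ is (strictly) convex, superadditive or weakly superadditive, respectively. This makes sixteen classes in all.

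A \textit{solution} on a class $A \subseteq \mathcal{G}^N$ is a map $\psi : A \to \mathbb{R}^N$. The three axioms require, for all $v,w \in A$ and $i,j \in N$:
\begin{itemize}
\item $PO$: $\sum_{k \in N} \psi_k(v) = v(N)$,
\item $ETP$: if $i \sim^v j$, then $\psi_i(v) = \psi_j(v)$,
\item $M$: if $v_i' = w_i'$, then $\psi_i(v) = \psi_i(w)$.
\end{itemize}

The \textit{Shapley solution} is
\[
\phi_i(v) = \frac{1}{|N|!} \sum_{\pi} v_i'(P_i^\pi), \qquad i \in N,
\]
where $\pi$ runs over the orderings of $N$ and $P_i^\pi$ is the set of players preceding $i$ in $\pi$.

\begin{remark}\label{exist}
The Shapley solution satisfies the three axioms on every class. Axiom $M$ can be read off the formula. For $PO$, the sum $\sum_i v_i'(P_i^\pi)$ telescopes to $v(N)$ for each $\pi$. For $ETP$, if $i \sim^v j$, then interchanging $i$ and $j$ leaves $v$ unchanged and permutes the orderings, so it turns the sum for $i$ into the sum for $j$. Hence only uniqueness has to be proved in the characterizations below.
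\end{remark}

\section{The main result}\label{main}

We first show the argument on three players.

\begin{example}
Let $N = \{1,2,3\}$, and list the worths of the coalitions in the order $1$, $2$, $3$, $12$, $13$, $23$, $123$. Put
\[
v = (1,1,2,4,5,5,9), \qquad w = (2,2,2,6,6,6,11).
\]
Suppose that $\psi$ satisfies the three axioms on $\{v,w\}$ and $\psi(v) \neq \phi(v)$. Compared with $\phi(v)$, one player is overpaid and another is underpaid. Since $1 \sim^v 2$, one of the two is player $3$. As $w_3' = v_3'$, his error reappears in $w$. Then $w$ also has an overpaid and an underpaid player. This is impossible, because all players are equivalent in $w$.
\end{example}

The next definition and theorem are Definition 3.2 and Theorem 3.4 of \citet{Pinter2008}.

\begin{definition}
A class $A \subseteq \mathcal{G}^N$ is \emph{$M$-closed} if, whenever $S$ is an equivalence set in a game $v \in A$ and $k \in N \setminus S$, some game $w \in A$ with $w_k' = v_k'$ has $S \cup \{k\}$ as an equivalence set.
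\end{definition}

\begin{theorem}\label{closed}
On an $M$-closed class $A \subseteq \mathcal{G}^N$, the Shapley solution is the unique solution satisfying $PO$, $ETP$ and $M$.
\end{theorem}

Given a solution $\psi$ on a class $A$, call a game $v \in A$ a \textit{counterexample} if $\psi(v) \neq \phi(v)$.

\begin{lemma}\label{two}
Let $\psi$ satisfy $PO$, $ETP$ and $M$ on an arbitrary class $A$. In each counterexample $v$ there are players $i \nsim^v j$ such that every $w \in A$ with $w_i' = v_i'$ or $w_j' = v_j'$ is a counterexample.
\end{lemma}

\begin{proof}
Put $d = \psi - \phi$. By $PO$ the coordinates of the non-zero vector $d(v)$ sum to zero, so $d_i(v) > 0 > d_j(v)$ for some $i,j$. By $ETP$, $i \nsim^v j$. By $M$, if $k \in \{i,j\}$ and $w_k' = v_k'$, then $d_k(w) = d_k(v) \neq 0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{closed}]
Suppose that a solution satisfying the axioms has a counterexample. Choose a counterexample $v$ together with an equivalence set $S$ in $v$ so that $|S|$ is as large as possible. The two players of Lemma \ref{two} are not equivalent, so one of them, $k$, lies outside $S$. The game $w$ that $M$-closedness provides for $v$, $S$ and $k$ is then a counterexample with the larger equivalence set $S \cup \{k\}$, a contradiction.
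\end{proof}

For the class of all games it is quicker to use Lemma \ref{two} directly than to verify $M$-closedness.

\begin{theorem}[\citealp{Young1985}]\label{young}
On $\mathcal{G}^N$, the Shapley solution is the unique solution satisfying $PO$, $ETP$ and $M$.
\end{theorem}

\begin{proof}
Call $l$ a \textit{veto player} of $v$ if $v(S) = 0$ whenever $l \notin S$. Two veto players are equivalent, since a coalition containing only one of them has worth zero.

Suppose that a solution satisfying the axioms has a counterexample, and choose one, $v$, with the most veto players. One of the two players of Lemma \ref{two}, say $k$, is not a veto player. Define
\begin{equation}\label{veto}
w(S) = v(S) - v(S \setminus \{k\}), \qquad S \subseteq N.
\end{equation}
The subtracted term does not change when $k$ joins $S$, so $w_k' = v_k'$ and $w$ is a counterexample. Now $w(S) = 0$ if $S$ omits $k$, and also if $S$ omits a veto player of $v$. Thus $w$ has more veto players than $v$, a contradiction.
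\end{proof}

\begin{remark}
Subtracting a subgame, as in \eqref{veto}, is the device of \citet{Neyman1989}. The simplification is to use only the subgame on $N \setminus \{k\}$ and to count players rather than coalitions. The proof applies to every class that is closed under \eqref{veto} for all $k \in N$.
\end{remark}

We turn to subclasses. Eleven of the classes in the next theorem make up Theorem 3.9 of \citet{Pinter2008}. The other five are those of essential, (strictly) superadditive and (strictly) subadditive games. They are not $M$-closed in general, and for them Pint\'er refers to \citet{Young1985}.

\begin{theorem}\label{classes}
On each of the sixteen classes defined in Section \ref{prelim}, the Shapley solution is the unique solution satisfying $PO$, $ETP$ and $M$.
\end{theorem}

For a non-empty $T \subseteq N$, the \textit{unanimity game} $u_T$ has $u_T(S) = 1$ if $T \subseteq S$, and $u_T(S) = 0$ otherwise. The \textit{dividends} $c_T$ of a game $v$ are determined recursively by
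\[
v(S) = \sum_{\emptyset \neq T \subseteq S} c_T, \qquad S \subseteq N.
\]
Adding $a u_T$ to $v$ adds $a$ to $c_T$. It changes no other dividend, and it does not change $v_j'$ for $j \notin T$.

In the next proof we raise a dividend to the largest one among coalitions of the same size. This idea comes from the treatment of superadditive games in \citet[p.~71]{Young1985}.

\begin{proposition}\label{up}
Let $A \subseteq \mathcal{G}^N$ be such that $v + a u_T \in A$ for all $v \in A$, $a > 0$ and $\emptyset \neq T \subseteq N$. On $A$, the Shapley solution is the unique solution satisfying $PO$, $ETP$ and $M$.
\end{proposition}

\begin{proof}
Call a non-empty coalition a \textit{top coalition} of a game if no coalition of the same size has a larger dividend. Suppose that a solution satisfying the axioms has a counterexample, and choose one, $v$, with the most top coalitions. Let $i,j$ be the players of Lemma \ref{two}. For $S \subseteq N \setminus \{i,j\}$ we have
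\[
v(S \cup \{i\}) - v(S \cup \{j\}) = \sum_{R \subseteq S} \left( c_{R \cup \{i\}} - c_{R \cup \{j\}} \right).
\]
Since $i \nsim^v j$, there is an $R \subseteq N \setminus \{i,j\}$ with $c_{R \cup \{i\}} \neq c_{R \cup \{j\}}$. The conclusion of the lemma is symmetric in $i$ and $j$, so we may assume that $c_{R \cup \{i\}} < c_{R \cup \{j\}}$. Then $T = R \cup \{i\}$ is not a top coalition. Put
\[
w = v + a u_T, \qquad \text{where } a = \max_{|Z| = |T|} c_Z - c_T > 0.
\]
We have $w \in A$, and $w_j' = v_j'$ because $j \notin T$. Hence $w$ is a counterexample. Its top coalitions are those of $v$ together with $T$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{classes}]
(I) Each $u_T$ is monotone. It is also convex: if $T$ is contained in one of $R,S$, then it is contained in $R \cup S$, and if it is contained in both, then it is contained in $R \cap S$ as well. Hence $u_T$ is superadditive, and $\sum_i u_T(\{i\}) \leq u_T(N)$. So adding $a u_T$ with $a > 0$ preserves every inequality, weak or strict, in the definitions of convex, superadditive, weakly superadditive, monotone and essential games. Proposition \ref{up} therefore covers these five classes and the four strict versions.

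(II) Let $A$ be the class of (strictly) concave, subadditive or weakly subadditive games. Then $-A = \{-v : v \in A\}$ is one of the classes in (I). If $\psi$ satisfies the axioms on $A$, then $v \mapsto -\psi(-v)$ satisfies them on $-A$, so it equals $\phi$ there. Thus $\psi(v) = -\phi(-v) = \phi(v)$ for all $v \in A$.

(III) As \citet{Pinter2008} observes, the class of additive games is $M$-closed. Indeed, for an additive $v$ and $k \in N$, the additive game $w(S) = |S|\, v(\{k\})$ has $w_k' = v_k'$, and all its players are equivalent. Theorem \ref{closed} applies.
\end{proof}

\begin{thebibliography}{9}

\bibitem[Maschler et~al.(2013)]{MSZ2013}
Maschler M, Solan E, Zamir S (2013) Game Theory. Cambridge University Press

\bibitem[Moulin(1988)]{Moulin1988}
Moulin H (1988) Axioms of Cooperative Decision Making. Cambridge University Press

\bibitem[Neyman(1989)]{Neyman1989}
Neyman A (1989) Uniqueness of the Shapley value. Games and Economic Behavior 1:116--118

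\bibitem[Pint\'er(2008)]{Pinter2008}
Pint\'er M (2008) Young's axiomatization of the Shapley value -- a new proof. arXiv:0805.2797. Journal version: Annals of Operations Research 235 (2015)

\bibitem[Shapley(1953)]{Shapley1953}
Shapley LS (1953) A value for $n$-person games. In: Kuhn HW, Tucker AW (eds) Contributions to the Theory of Games II. Princeton University Press, pp 307--317

\bibitem[Young(1985)]{Young1985}
Young HP (1985) Monotonic solutions of cooperative games. International Journal of Game Theory 14:65--72

\end{thebibliography}

\end{document}
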